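# On a conformally invariant theory of maximal monotone bifunctions

Claude

*Autonomous unpublished manuscript*

Monotone bifunctions and operators are studied on the unit sphere of a real Hilbert space of dimension at least two, with the duality product replaced by $\log|x-x^*|$. Monotonicity of operators is then a Möbius invariant condition. We prove that a BO-maximal monotone bifunction whose sections are suprema of functions $\log|\cdot-x^*|+c$ is maximal monotone. Every maximal monotone operator has full domain and range. Apart from one explicit family, a monotone operator is maximal if and only if its graph contains a chord in every direction. We also prove a uniqueness theorem for couplings $f(|x-x^*|)$ on $\mathbb R^n$, $n\ge2$, where $|f'|$ is a diffeomorphism of $(0,\infty)$ and $f$ is not both decreasing and convex. In this class, finite monotone sets have the extension property only for the quadratic and the logarithmic couplings.

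**Keywords:** Monotone bifunction; Fitzpatrick transform; Maximal monotone operator; Minty's theorem; Cross-ratio

**AMS Subject Classification:** 47H05; 52A01; 49Q22; 90C33

## 1. Introduction

On a Banach space $X$, a bifunction satisfying $F(x,y)\le -F(y,x)$ generates the monotone operator
$$A^F(x)=\{x^*\in X^*:\langle x^*,y-x\rangle\le F(x,y),\ \forall y\in X\}.$$
BO-maximality, which goes back to Blum and Oettli [3], requires that the inequalities $F(y,x)+\langle x^*,y-x\rangle\le0$, $y\in X$, imply $x^*\in A^F(x)$. This condition does not itself assert that $A^F$ has any values. Building on work of Boţ and Grad [4], Alizadeh and Hadjisavvas used the Fitzpatrick transform to show that $A^F$ is nevertheless maximal monotone when $X$ is reflexive and $F$ is a BO-maximal normal bifunction with convex lsc sections $F(x,\cdot)$ [1, Theorem 3.5]. Results of this kind, together with the theorems of Minty [13, 14] and Debrunner and Flor [5], are what makes monotonicity a tool for proving existence.

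The definitions make sense when the duality product is replaced by any coupling $b(x,x^*)$. Monotonicity of an operator then means that
$$b(x,y^*)+b(y,x^*)\le b(x,x^*)+b(y,y^*)\tag{1}$$
for all pairs $(x,x^*)$, $(y,y^*)$ of its graph. Fitzpatrick representations carry over to this setting [2, 6]. For smooth nondegenerate couplings, monotone sets are locally contained in Lipschitz graphs [12].

The existence theorems are harder to transfer. Ghoussoub and Moameni [6, Theorem 1.6] invert monotone operators by a minimax argument, under an assumption of arcwise convexity. Convexity of a related kind characterizes the couplings with nonnegative cross-curvature [7, 9]. Without some hypothesis on the coupling, the analogue of [1, Theorem 3.5] is false (Remark 1).

Here we show that these theorems hold globally for the coupling
$$b(x,x^*)=\log|x-x^*|$$
on the unit sphere of a Hilbert space. This is the coupling of the reflector antenna problem [17], and it does not have nonnegative cross-curvature. If $F$ is BO-maximal and its sections are $b$-convex, then $A^F$ is maximal monotone, everywhere defined and onto. Unless all pairs in its graph have a common endpoint, the map $(x,x^*)\mapsto(x-x^*)/|x-x^*|$ is a homeomorphism of the graph onto the sphere (Theorem 3.3). The role of convexity is taken by an inequality which we prove by choosing a complex structure adapted to the data (Lemma 3.1).

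We then ask which other functions of the distance support such a theory. Under the assumptions on $f$ stated in the abstract, only the quadratic and the logarithm have even a weak form of the extension property (Theorem 4.3). The quadratic gives the classical theory. In particular, the condition of Ma, Trudinger and Wang [11], which holds for the logarithm and for an interval of powers around it [16], does not suffice for extension.

Throughout Sections 2 and 3, $H$ is a real Hilbert space of finite or infinite dimension at least two, with norm $|\cdot|$ and unit sphere $S$. We put $b(x,x^*)=\log|x-x^*|$, with $\log0=-\infty$, and $\Omega=\{(x,x^*)\in S\times S:x\neq x^*\}$. For $u\in S$, we write $R_ux=x-2\langle x,u\rangle u$.

## 2. BO-maximal monotone bifunctions on the sphere

By an operator we mean a map $T:S\rightrightarrows S$ with $\operatorname{gr}T\subseteq\Omega$. Its graph is thus a set of oriented chords.

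**Definition 2.1:** An operator $T$ is called monotone if
$$|x-y^*|\,|y-x^*|\le|x-x^*|\,|y-y^*|\tag{2}$$
for all $(x,x^*),(y,y^*)\in\operatorname{gr}T$. It is called maximal monotone if, in addition, it has no proper monotone extension.

Inequality (2) is (1) for our coupling. It bounds a cross-ratio, so it is preserved by Möbius transformations.

For $a\in S$, let $T_a$ be the operator whose graph consists of all $(x,x^*)\in\Omega$ with $x=a$ or $x^*=a$. It is monotone, and its domain and range are $S$. It is also maximal. Indeed, if $(x,x^*)$ satisfies (2) with every $(a,y^*)$, then letting $y^*\to a$ gives $|x-a|\,|a-x^*|=0$. We call the operators $T_a$ *exceptional*.

**Definition 2.2:** A function $F:S\times S\to[-\infty,+\infty]$, not identically $-\infty$, is called a monotone bifunction if $F(x,y)\le-F(y,x)$ for all $x,y\in S$. It has *$b$-convex sections* if each $F(x,\cdot)$ is the supremum of a possibly empty family of functions $\log(|\cdot-x^*|/r)$, with $x^*\in S$ and $r>0$.

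This is the counterpart of convexity and lower semicontinuity of $F(x,\cdot)$. As in [1], we do not require $F(x,x)=0$. We also assume nothing about the set of $x$ with $F(x,\cdot)\equiv-\infty$.

A monotone bifunction defines the monotone operator
$$A^F(x)=\{x^*\in S\setminus\{x\}:\ b(y,x^*)-b(x,x^*)\le F(x,y),\ \forall y\in S\}.$$
Conversely, a monotone operator $T$ with nonempty graph defines
$$G_T(x,y)=\sup_{x^*\in T(x)}\big(b(y,x^*)-b(x,x^*)\big).$$
This is a monotone bifunction with $b$-convex sections, and $A^{G_T}$ extends $T$.

**Definition 2.3:** A monotone bifunction $F$ is called BO-maximal monotone if, for all $(x,x^*)\in\Omega$,
$$F(y,x)+b(y,x^*)-b(x,x^*)\le0,\ \forall y\ne x^*\quad\Longrightarrow\quad x^*\in A^F(x).\tag{3}$$
It is called maximal monotone if $A^F$ is.

**Remark 1:** For an arbitrary coupling, the first property does not imply the second, even with $b$-convex sections. Take the coupling $xx^*$ on $\{0,1\}\times\{0,1\}$ and $F(x,y)=(y-x)/2$. The sections have the required form because $y/2=\max(0,y-\frac12)$ on $\{0,1\}$, and $F$ is BO-maximal because it is antisymmetric. However, $\operatorname{gr}A^F=\{(0,0),(1,1)\}$ can be enlarged by $(0,1)$. This graph is the contact set of the selfdual function $(x+x^*)/2$. Thus Theorem 3.1(1) in the arXiv version of [6], stated for arbitrary couplings, needs an additional hypothesis.

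The *direction* of $(x,x^*)\in\Omega$ is $(x-x^*)/|x-x^*|$. The chords with direction $u$ are the elements of $N_u\cap\Omega$, where
$$N_u=\{(x,R_ux):x\in S,\ \langle x,u\rangle\ge0\}.$$

**Proposition 2.4:** *If $(x,x^*),(y,y^*)\in\Omega$ satisfy (2) and have directions $u,v$, then*
$$|x-y|^2+|x^*-y^*|^2\le8|u-v|^2.\tag{4}$$
*In particular, a monotone operator whose graph contains a chord in every direction is maximal monotone.*

**Proof:** Write $x-x^*=2\rho u$ and $y-y^*=2\rho'v$, with $\rho,\rho'\in(0,1]$. Put $\alpha=|x-y^*|=|x-R_vy|$ and $\beta=|y-x^*|=|R_uy-x|$. Then
$$|\alpha-\beta|\le\|R_u-R_v\|\le2|u-v|,$$
and $\alpha\beta\le4\rho\rho'$ by (2). Hence
$$\begin{aligned}|x-y|^2+|x^*-y^*|^2&=\alpha^2+\beta^2-2\langle x-x^*,y-y^*\rangle\\&\le(\alpha-\beta)^2+8\rho\rho'(1-\langle u,v\rangle)\le8|u-v|^2.\end{aligned}$$
A monotone graph therefore contains at most one chord in each direction, which gives the last assertion. $\square$

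## 3. The Fitzpatrick transform and maximal monotonicity

Following [1, 4], we define the Fitzpatrick transform of a monotone bifunction by
$$\varphi_F(x,x^*)=\sup_{y\ne x^*}\big(b(y,x^*)+F(y,x)\big).$$
The hypothesis in (3) reads $\varphi_F(x,x^*)\le b(x,x^*)$. Our task is to produce enough pairs satisfying this inequality.

Call a nonempty set $W\subseteq S\times S\times(0,\infty)$ *admissible* if
$$|x-y^*|\,|y-x^*|\le rs,\qquad\forall\,(x,x^*,r),(y,y^*,s)\in W.\tag{5}$$
The two triples may coincide, so $|x-x^*|\le r$ on $W$. Define
$$Z(W)=\{(x,x^*)\in S\times S:\ |x-y^*|\,|y-x^*|\le r|x-x^*|,\ \forall(y,y^*,r)\in W\}.$$

Suppose that $F$ is monotone with $b$-convex sections. Let $W_F$ be the set of triples $(y,y^*,r)$ such that $\log(|\cdot-y^*|/r)\le F(y,\cdot)$. It is nonempty, and it is admissible by monotonicity of $F$. Moreover,
$$\varphi_F(x,x^*)=\sup_{(y,y^*,r)\in W_F}\log\frac{|x-y^*|\,|y-x^*|}{r}.$$
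Consequently,
$$F\text{ is BO-maximal monotone}\iff Z(W_F)\cap\Omega\subseteq\operatorname{gr}A^F.\tag{6}$$

For $p,q\in H$, put
$$[p,q]=\big(1+2\langle p,q\rangle+|p|^2|q|^2\big)^{1/2}.$$

**Lemma 3.1:** *Let $p_i,q_i\in H$ and $\lambda_i\ge0$ for $1\le i\le m$, with $\sum\lambda_i=1$. Put $\bar p=\sum\lambda_ip_i$ and $\bar q=\sum\lambda_iq_i$. Then*
$$\sum_{i,j}\lambda_i\lambda_j[p_i,q_j][p_j,q_i]\ge1+2\langle\bar p,\bar q\rangle.$$

**Proof:** We may assume that $H$ is finite dimensional. Define $Pv=\sum\lambda_i\langle q_i,v\rangle p_i$, and write $P=B+C$ with $B$ symmetric and $C$ skew. Let $|C|=(-C^2)^{1/2}$. Define $J=-C|C|^{-1}$ on the range of $C$, and $J=0$ on its kernel. Then $J$ is skew, and
$$\|J\|\le1,\qquad JC=|C|,\qquad |C|J=-C.$$

Since $Jp\perp p$ and $|Jp|\le|p|$, Bessel's inequality gives $\langle p,q\rangle^2+\langle Jp,q\rangle^2\le|p|^2|q|^2$. Thus
$$[p,q]^2\ge(1+\langle p,q\rangle)^2+\langle Jp,q\rangle^2.$$
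By the Cauchy–Schwarz inequality in $\mathbb R^2$,
$$[p_i,q_j][p_j,q_i]\ge(1+\langle p_i,q_j\rangle)(1+\langle p_j,q_i\rangle)+\langle Jp_i,q_j\rangle\langle Jp_j,q_i\rangle.$$
After multiplication by $\lambda_i\lambda_j$ and summation, the right-hand side becomes
$$1+2\langle\bar p,\bar q\rangle+\operatorname{tr}(P^2)+\operatorname{tr}\big((JP)^2\big).$$

Let $\|\cdot\|_2$ denote the Hilbert–Schmidt norm. We have $\operatorname{tr}(P^2)=\|B\|_2^2-\|C\|_2^2$. Also $JP=JB+|C|$ and $\operatorname{tr}(JB|C|)=-\operatorname{tr}(BC)=0$. Therefore
$$\operatorname{tr}\big((JP)^2\big)=\operatorname{tr}\big((JB)^2\big)+\|C\|_2^2\ge-\|B\|_2^2+\|C\|_2^2.$$
The sum of the two traces is nonnegative. $\square$

The next proof minimizes a maximum of ratios, as in Schoenberg's proof [15] of Kirszbraun's theorem.

**Proposition 3.2:** *Let $W$ be admissible. For every $u\in S$, the set $Z(W)$ meets each of $N_u$, $S\times\{u\}$ and $\{u\}\times S$.*

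**Proof:** Interchanging the first two coordinates preserves admissibility. It is therefore enough to consider $N=N_u$ and $N=S\times\{u\}$.

Assume first that $W=\{(x_i,x_i^*,r_i)\}$ is finite. By passing to a subspace containing $u$ and all the points, we may assume that $2\le\dim H<\infty$. Suppose that $Z(W)\cap N=\emptyset$, and put
$$\Psi_i(x,x^*)=\frac{|x-x_i^*|\,|x_i-x^*|}{r_i|x-x^*|},\qquad\Psi=\max_i\Psi_i.$$
At a diagonal point of $N$ some numerator is positive, since that point is not in $Z(W)$. Hence $\Psi$ tends to $+\infty$ there. As $N$ is compact, $\Psi$ attains its minimum $\mu$ on $N\cap\Omega$ at some $(x,x^*)$, and $\mu>1$. Let $I$ be the set of indices with $\Psi_i(x,x^*)=\mu$. For $i\in I$ we have $x_i\ne x^*$ and $x_i^*\neq x$.

Put $d=|x-x^*|$, $e=(x-x^*)/d$ and $\iota(v)=v/|v|^2$. For $y\in S\setminus\{x^*\}$ and $y^*\in S\setminus\{x\}$, define
$$p(y)=d\,\iota(y-x^*)-e,\qquad q(y^*)=R_e\big(d\,\iota(x-y^*)-e\big).$$
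The map $p$ is a stereographic projection onto $(x^*)^\perp$, with $p(x)=0$. Since $R_e$ interchanges $x$ and $x^*$, we have $q(R_ey)=-p(y)$. In particular, $q$ also takes its values in $(x^*)^\perp$. Furthermore,
$$\frac{d\,|y-y^*|}{|y-x^*|\,|x-y^*|}=[p(y),q(y^*)].\tag{7}$$
To check this, put $U=e+p$ and $V=e+R_eq$, so that $y-y^*=d(\iota(U)+\iota(V)-e)$. The square of the left-hand side of (7) is
$$\begin{aligned}&|U|^2+|V|^2+|U|^2|V|^2+2\langle U,V\rangle-2|V|^2\langle U,e\rangle-2|U|^2\langle V,e\rangle\\&\qquad=2\langle U,V\rangle-(1+2\langle p,e\rangle)(1-2\langle q,e\rangle)+|p|^2|q|^2=[p,q]^2.\end{aligned}$$

For $i\in I$, set $p_i=p(x_i)$ and $q_i=q(x_i^*)$. By (7) and (5),
$$[p_i,q_j][p_j,q_i]=\frac{|x_i-x_j^*|\,|x_j-x_i^*|}{\mu^2r_ir_j}<1,\qquad i,j\in I.\tag{8}$$

The points $(y,y^*)\in N$ near $(x,x^*)$ are parametrized by $p=p(y)$ in a neighbourhood of $0$ in $(x^*)^\perp$. For these points $q(y^*)=-tp$, where $t=1$ if $N=N_u$ and $t=0$ if $N=S\times\{u\}$. Applying (7) three times, we obtain for $i\in I$
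$$\Psi_i(y,y^*)=\mu\,\frac{[p,q_i][p_i,-tp]}{[p,-tp]}=\mu\big(1+\langle p,q_i-tp_i\rangle+O(|p|^2)\big).$$
If $0$ were outside the convex hull of $\{q_i-tp_i:i\in I\}$, separation would give a direction in which all these functions decrease, contrary to minimality. So $\bar q=t\bar p$ for some convex weights on $I$. Then $\langle\bar p,\bar q\rangle\ge0$, and Lemma 3.1 contradicts (8). This settles the finite case.

Now let $W$ and $H$ be arbitrary. The map
$$\sigma(v)=\frac{2v+(1-|v|^2)u}{1+|v|^2},\qquad v\in u^\perp,\tag{9}$$
is a bijection onto $S\setminus\{-u\}$. It takes the closed unit ball onto the hemisphere $\langle x,u\rangle\ge0$. For $a\in S$, let $n_a(v)=(1+|v|^2)^{1/2}|\sigma(v)-a|$. Then
$$n_a(v)^2=2(1-\langle a,u\rangle)-4\langle a,v\rangle+2(1+\langle a,u\rangle)|v|^2,$$
so $n_a$ is nonnegative and weakly lsc.

The condition that a triple $(y,y^*,r)$ imposes on $(\sigma(v),R_u\sigma(v))\in N_u$ is
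$$n_{y^*}(v)\,n_{R_uy}(v)\le2r(1-|v|^2).$$
It defines a weakly compact subset of the closed unit ball. These subsets have the finite intersection property by the first part. Hence $Z(W)$ meets $N_u$.

Since $u$ is arbitrary, it remains to show that $Z(W)$ meets $S\times\{-u\}$. We may assume that $(-u,-u)\notin Z(W)$, so that some triple has $y\neq-u$ and $y^*\ne-u$. The condition that a triple imposes on $(\sigma(v),-u)$ is
$$n_{y^*}(v)\,|y+u|\le2r.$$
It defines a weakly closed set, which is bounded for the triple just chosen. Include that triple in every finite subfamily. The first part and weak compactness then give a common point. $\square$

**Theorem 3.3:** *Let $F$ be a monotone bifunction on $S$ with $b$-convex sections. The following are equivalent:*

*(i) $F$ is BO-maximal monotone.*

*(ii) $F$ is maximal monotone.*

*(iii) Either $A^F$ is exceptional, or its graph contains a chord in every direction.*

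*In this case, both the domain and the range of $A^F$ are $S$. If moreover $A^F$ is not exceptional, the direction map is a homeomorphism of $\operatorname{gr}A^F$ onto $S$, and its inverse is $\sqrt8$-Lipschitz.*

**Proof:** Write $Z=Z(W_F)$. The implication (iii) $\Rightarrow$ (ii) follows from Proposition 2.4 and the maximality of the operators $T_a$.

Assume (ii). For every $(y,y^*)\in\operatorname{gr}A^F$, the triple $(y,y^*,|y-y^*|)$ belongs to $W_F$. Thus each element of $Z\cap\Omega$ satisfies (2) with all elements of $\operatorname{gr}A^F$, and so belongs to this graph. By (6), (i) holds.

Assume (i), and suppose first that $(a,a)\in Z$ for some $a$. Then every $(y,y^*,r)\in W_F$ has $y=a$ or $y^*=a$. In either case
$$|a-y^*|\,|y-x^*|\le r|a-x^*|,\qquad\forall x^*\in S.$$
This is trivial if $y^*=a$, and it follows from $|y-y^*|\le r$ if $y=a$. Hence $\{a\}\times S\subseteq Z$, and similarly $S\times\{a\}\subseteq Z$. By (6), $A^F$ extends $T_a$, so $A^F=T_a$.

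Otherwise $Z\subseteq\Omega$, and (6) gives $Z\subseteq\operatorname{gr}A^F$. By Proposition 3.2, the graph contains a chord in every direction and projects onto $S$ in both coordinates. This proves (iii) and the assertion on the domain and range. The direction map is continuous on $\Omega$, so the last assertion follows from (4). $\square$

In particular, under these conditions the equilibrium problem
$$\text{find }x\ne x^*\text{ such that}\quad F(x,y)\ge\log\frac{|y-x^*|}{|x-x^*|},\quad\forall y\in S,$$
has a solution for every $x^*\in S$. No continuity of $F$ in its first variable is needed.

For operators we obtain the conformal counterpart of Minty's theorem [13].

**Corollary 3.4:** *A monotone operator $T$ on $S$ is maximal monotone if and only if it is exceptional or*
$$\Big\{\frac{x-x^*}{|x-x^*|}:(x,x^*)\in\operatorname{gr}T\Big\}=S.$$
*Every maximal monotone operator has domain and range $S$. Hence every monotone operator has an everywhere defined, surjective monotone extension.*

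**Proof:** Sufficiency was shown in Section 2. If $T$ is maximal monotone, then $T=A^{G_T}$ and Theorem 3.3 applies to $G_T$. The last assertion follows from Zorn's lemma. $\square$

We also obtain a multiplicative relative of Kirszbraun's theorem on intersections of balls [8].

**Corollary 3.5:** *A nonempty family of closed balls in a real Hilbert space, with centres $c_i$ and radii $r_i>0$, has a common point if and only if there are points $x_i$ such that*
$$|x_i-c_j|\,|x_j-c_i|\le r_ir_j\qquad\text{for all }i,j.$$

**Proof:** For necessity, take all $x_i$ equal to a common point.

For sufficiency, regard the space as a hyperplane $u^\perp$ and use (9). With $\nu(v)=(1+|v|^2)^{1/2}$, we have
$$|\sigma(v)-\sigma(v')|=\frac{2|v-v'|}{\nu(v)\nu(v')},\qquad|\sigma(v)+u|=\frac2{\nu(v)}.$$
So the triples $\big(\sigma(x_i),\sigma(c_i),2r_i/(\nu(x_i)\nu(c_i))\big)$ form an admissible set $W$, and $(-u,-u)\notin Z(W)$. By Proposition 3.2, $(\sigma(x),-u)\in Z(W)$ for some $x$. This says that $|x-c_i|\le r_i$ for all $i$. $\square$

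**Remark 2:** By (7), the function $y\mapsto b(y,y^*)-b(y,x^*)$ equals $\log[p,q]$ up to a constant. Nonnegative cross-curvature would make it convex in $p$; see [9, Theorem 2.4]. For $q\ne0$, however, $\log[sq,q]=\log(1+s|q|^2)$ is strictly concave near $s=0$.

## 4. Couplings which depend only on the distance

In this section $n\ge2$ and $b(x,x^*)=f(|x-x^*|)$ on $\mathbb R^n\times\mathbb R^n$. We assume that $f\in C^2(0,\infty)$, that $|f'|$ is a $C^1$ diffeomorphism of $(0,\infty)$ onto itself, and that one of the following holds:

(a) $|f'|$ is increasing, with $f'$ of either sign;

(b) $f'$ is positive and decreasing.

We put $f(0)=f(0+)\in[-\infty,\infty)$. In case (a), $b$ is finite and $C^1$ everywhere.

**Definition 4.1:** The coupling has the *extension property* if the following holds. Whenever finitely many pairs $(x_i,x_i^*)$ satisfy (1) pairwise, with $x_i\ne x_j^*$ for all $i,j$, and $x^*$ is different from every $x_i$, one has
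$$\inf_{x\ne x^*}\ \max_i\big(b(x,x_i^*)+b(x_i,x^*)-b(x_i,x_i^*)-b(x,x^*)\big)\le0.\tag{10}$$

If $T$ is the operator formed by these pairs, (10) says that $\inf_x(\varphi_{G_T}(x,x^*)-b(x,x^*))\le0$. We use an infimum because the required point may lie at infinity. The only sign pattern not covered by (a) and (b) is $f'<0<f''$. There the question is empty, since (10) holds for any family, monotone or not, on letting $x\to x^*$.

Let $r(\cdot)$ be the inverse of $|f'|$. For $x\ne0$, the gradient of $b(x,\cdot)$ at $0$ is $\pi(x)=-f'(|x|)x/|x|$. The map $\pi$ is a homeomorphism of $\mathbb R^n\setminus\{0\}$. In terms of $p=\pi(x)$, the Hessian of $b(x,\cdot)$ at $0$ is
$$M(p)=f''(r)\,\frac{p\otimes p}{|p|^2}+\frac{f'(r)}{r}\Big(\mathrm{Id}-\frac{p\otimes p}{|p|^2}\Big),\qquad r=r(|p|).$$

**Lemma 4.2:** *Assume that $b$ has the extension property. In case (a), let $\bar p\neq0$. In case (b), let $\bar p=0$ and put $M(0)=0$. Let $K$ be a skew matrix. Let $\xi_0,\dots,\xi_n\in\mathbb R^n$ and $\lambda_i>0$ satisfy $\sum\lambda_i=1$, $\sum\lambda_i\xi_i=0$ and $p_i:=\bar p+K\xi_i\ne0$ for all $i$. Then*
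$$\sum_{i,j}\lambda_i\lambda_j\big\langle(M(p_i)-M(\bar p))\xi_j,\xi_j\big\rangle\ge0.\tag{11}$$

**Proof:** Put $m_{ij}=\frac12\langle(M(p_i)-M(\bar p))\xi_j,\xi_j\rangle$, and suppose that $\sum\lambda_i\lambda_jm_{ij}=-\theta<0$. After a small perturbation we may assume that the $\xi_i$ are affinely independent. Then there is $c>0$ with $\max_j\langle v,\xi_j\rangle\ge c|v|$ for all $v$.

For small $\varepsilon>0$, let
$$D_j(x)=b(x,\varepsilon\xi_j)-b(x,0).$$
In case (a), put $\bar D_j=D_j(\bar x)$, where $\pi(\bar x)=\bar p$. In case (b), put $\bar D_j=0$. We claim that
$$\liminf_{\varepsilon\to0}\ \varepsilon^{-2}\inf_{x\ne0}\max_j\big(D_j(x)-\bar D_j\big)\ge0.\tag{12}$$

In case (b), some $j$ has $\langle x,\xi_j\rangle\le0$. For this $j$ we have $|x-\varepsilon\xi_j|\ge|x|$, and hence $D_j(x)\ge0$.

In case (a), suppose that $\varepsilon_k\to0$ and $D_j(z_k)-\bar D_j\le-\delta\varepsilon_k^2$ for all $j$, with $\delta>0$. If $|z_k|\to\infty$ along a subsequence, a suitable choice of $j$ gives
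$$D_j(z_k)\ge\tfrac12c\,\varepsilon_k\,|f'(|z_k|/2)|.$$
This is impossible, because $\bar D_j=O(\varepsilon_k)$. We may thus assume that $z_k\to z$. Dividing by $\varepsilon_k$ gives $\langle\pi(z)-\bar p,\xi_j\rangle\le0$ for all $j$, where $\pi(0)=0$. Hence $z=\bar x$. Taylor's formula and $\sum\lambda_j\xi_j=0$ now give $\sum\lambda_j(D_j(z_k)-\bar D_j)=o(\varepsilon_k^2)$, a contradiction. This proves (12).

Next, put $k_i=\theta+\sum_j\lambda_jm_{ij}$, so that $\sum\lambda_ik_i=0$. For fixed $i$, the numbers $-\theta+k_i-k_j-m_{ij}$ have mean zero with respect to the weights $\lambda_j$. By affine independence there is $\eta_i$ such that
$$\langle\eta_i,\xi_j\rangle=-\theta+k_i-k_j-m_{ij},\qquad j=0,\dots,n.$$
Choose $\tau>0$ with $\tau|\xi_i|^2\le\theta/2$ for all $i$. Define
$$x_i^*=\varepsilon\xi_i,\qquad x_i=\pi^{-1}\big(p_i+\varepsilon(\eta_i+\tau\xi_i)\big).$$
The $x_i$ converge to nonzero points as $\varepsilon\to0$, and Taylor's formula yields
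$$D_j(x_i)-\bar D_j=\varepsilon\langle K\xi_i,\xi_j\rangle+\varepsilon^2\big(-\theta+k_i-k_j+\tau\langle\xi_i,\xi_j\rangle\big)+o(\varepsilon^2).$$
Since $K$ is skew,
$$D_i(x_i)+D_j(x_j)-D_j(x_i)-D_i(x_j)=\tau\varepsilon^2|\xi_i-\xi_j|^2+o(\varepsilon^2).$$
So the pairs $(x_i,x_i^*)$ satisfy (1) for small $\varepsilon$. We also have $D_i(x_i)-\bar D_i\le-\theta\varepsilon^2/2+o(\varepsilon^2)$.

For $x^*=0$, the $i$-th expression in (10) is $D_i(x)-D_i(x_i)$. By (12), the infimum in (10) is positive for small $\varepsilon$, a contradiction. $\square$

The vectors $\xi_i$ may be repeated, so (11) applies to two or three vectors in every dimension $n\ge2$. For two vectors it is a convexity condition of the type used in [10, 11]. To single out the logarithm we use three vectors, at two different scales.

**Theorem 4.3:** *Under the assumptions of this section, $b$ has the extension property if and only if, up to an additive constant,*
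$$f(r)=ar^2\quad(a\ne0)\qquad\text{or}\qquad f(r)=a\log r\quad(a>0).$$

**Proof:** For $f(r)=ar^2$, the coupling differs from $-2a\langle x,x^*\rangle$ by a function of $x$ and a function of $x^*$. The extension property is then Minty's theorem [14] that a finite monotone set can be enlarged by a pair with any prescribed second coordinate.

For the logarithm, transfer the pairs to the sphere by stereographic projection, which preserves cross-ratios, and apply Corollary 3.4. This gives a point $x\neq x^*$ in $\mathbb R^n\cup\{\infty\}$ at which all expressions in (10) are nonpositive. If $x=\infty$, then (10) follows by continuity.

Conversely, assume the extension property. Let $Ke_2=e_1$, $Ke_1=-e_2$ and $Ke_l=0$ for $l>2$.

*Case (a).* Put $\alpha(t)=f'(r(|t|))/r(|t|)$ for $t\ne0$. Apply (11) with $\bar p=\bar te_1$ and $\xi_i=(t_i-\bar t)e_2$. We obtain
$$\alpha(\bar t)\le\lambda\alpha(t_1)+(1-\lambda)\alpha(t_2)$$
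whenever $0<\lambda<1$ and the numbers $t_1$, $t_2$, $\bar t=\lambda t_1+(1-\lambda)t_2$ are nonzero.

Let $0<s<t$. Since $s$ lies between $-t$ and $t$, we get $\alpha(s)\le\alpha(t)$. For $L>t$ we get
$$\alpha(t)\le\frac{(L-t)\alpha(s)+(t-s)\alpha(L)}{L-s}.$$
The right-hand side tends to $\alpha(s)$ as $L\to\infty$, because $|\alpha(L)|/L=1/r(L)\to0$. So $\alpha$ is constant, and $f$ is quadratic.

*Case (b).* Define the positive functions
$$w(t)=\frac1{t\,r(t)},\qquad g(t)=-\frac{f''(r(t))}{t^2}.$$
Differentiating $tw=1/r$ gives
$$w+tw'=w^2/g.\tag{13}$$
For three nonzero vectors $p_i$ in the $(e_1,e_2)$-plane with $\sum\lambda_ip_i=0$, take $\xi_i=-Kp_i$. Then (11) becomes
$$\sum_{i,j}\lambda_i\lambda_j\Big(w(|p_i|)\langle p_i,p_j\rangle^2-g(|p_i|)\det(p_i,p_j)^2\Big)\ge0.\tag{14}$$

For an equilateral triangle with $|p_i|=t$, the sum is $t^4(w(t)-g(t))/2$. Hence $g\le w$, and $w$ is nondecreasing by (13). Let $w_0=w(0+)\ge0$. Both $w$ and $g$ are bounded near $0$.

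Now fix $t,\kappa>0$. For small $s>0$, put $h=\kappa s^2/t$ and
$$p_0=(0,t),\quad p_{1,2}=\big(\pm\sqrt{s^2-h^2},-h\big),\quad\lambda_0=\frac h{t+h},\quad\lambda_1=\lambda_2=\frac{1-\lambda_0}2.$$
Up to $o(s^4)$, the terms of (14) with $i,j\ne0$ contribute $w(s)s^4$. Those with exactly one index equal to $0$ contribute $-\kappa(g(s)+g(t))s^4$, and the remaining term contributes $\kappa^2w(t)s^4$. Therefore
$$\liminf_{s\to0}\big(w(s)-\kappa(g(s)+g(t))+\kappa^2w(t)\big)\ge0.\tag{15}$$

In particular $w_0\ge\kappa g(t)-\kappa^2w(t)$, and a small $\kappa$ shows that $w_0>0$. Since $w$ is monotone and has a finite limit at $0$, there are $s_k\to0$ with $s_kw'(s_k)\to0$. By (13), $g(s_k)\to w_0$. Taking $\kappa=\sqrt{w_0/w(t)}$ in (15), we find
$$g(t)\le2\sqrt{w_0w(t)}-w_0,\qquad\forall t>0.$$

Write $w=w_0(1+z)^2$, where $z\ge0$. The last inequality says that $g\le w_0(1+2z)$. Together with (13), it gives
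$$tz'\ge\frac{(1+z)z^2}{2(1+2z)}\ge\frac{z^2}4.$$
If $z(t_0)>0$, integration yields
$$0<\frac1{z(t)}\le\frac1{z(t_0)}-\frac14\log\frac t{t_0},\qquad\forall t>t_0,$$
which is impossible. Thus $w\equiv w_0$, that is, $f'(r)=1/(w_0r)$. $\square$

The couplings $|x-x^*|^s/s$ satisfy the weak Ma–Trudinger–Wang condition for $-2\le s<1$, where $s=0$ stands for the logarithm [16]. By Theorem 4.3, $s=0$ is the only exponent in this interval with the extension property. For every other coupling covered by the theorem, apart from the quadratic and logarithmic ones, the proof gives an obstruction consisting of $n+1$ pairs.

Theorem 4.3 concerns the extension property. We do not determine here for which other couplings the implication (i) $\Rightarrow$ (ii) of Theorem 3.3 holds on its own.

## References

[1] M.H. Alizadeh and N. Hadjisavvas, *On the Fitzpatrick transform of a monotone bifunction*, Optimization 62 (2013), pp. 693–701.

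[2] S. Bartz and S. Reich, *Abstract convex optimal antiderivatives*, Ann. Inst. H. Poincaré Anal. Non Linéaire 29 (2012), pp. 435–454.

[3] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student 63 (1994), pp. 123–145.

[4] R.I. Boţ and S.-M. Grad, *Approaching the maximal monotonicity of bifunctions via representative functions*, J. Convex Anal. 19 (2012); arXiv:1105.5550.

[5] H. Debrunner and P. Flor, *Ein Erweiterungssatz für monotone Mengen*, Arch. Math. 15 (1964), pp. 445–447.

[6] N. Ghoussoub and A. Moameni, *Metric selfduality and monotone vector fields on manifolds*, arXiv:1512.02703.

[7] Y.-H. Kim and R.J. McCann, *Continuity, curvature, and the general covariance of optimal transportation*, J. Eur. Math. Soc. 12 (2010), pp. 1009–1040.

[8] M.D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math. 22 (1934), pp. 77–108.

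[9] F. Léger, G. Todeschi and F.-X. Vialard, *Nonnegative cross-curvature in infinite dimensions: synthetic definition and spaces of measures*, arXiv:2409.18112.

[10] G. Loeper, *On the regularity of solutions of optimal transportation problems*, Acta Math. 202 (2009), pp. 241–283.

[11] X.-N. Ma, N.S. Trudinger and X.-J. Wang, *Regularity of potential functions of the optimal transportation problem*, Arch. Ration. Mech. Anal. 177 (2005), pp. 151–183.

[12] R.J. McCann, B. Pass and M. Warren, *Rectifiability of optimal transportation plans*, Canad. J. Math. 64 (2012), pp. 924–934.

[13] G.J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29 (1962), pp. 341–346.

[14] G.J. Minty, *On the simultaneous solution of a certain system of linear inequalities*, Proc. Amer. Math. Soc. 13 (1962), pp. 11–12.

[15] I.J. Schoenberg, *On a theorem of Kirzbraun and Valentine*, Amer. Math. Monthly 60 (1953), pp. 620–622.

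[16] N.S. Trudinger and X.-J. Wang, *On the second boundary value problem for Monge–Ampère type equations and optimal transportation*, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 8 (2009), pp. 143–174.

[17] X.-J. Wang, *On the design of a reflector antenna II*, Calc. Var. Partial Differential Equations 20 (2004), pp. 329–341.
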